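# Peeking in several samples and estimating its extrema exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a test statistic is computed from $d$ independent samples, a peeker can choose all $d$ sample sizes in hindsight, and the Azéma–Yor estimate of the running maximum fails. We find its optimal replacement for every $d$, every null distribution and every nondecreasing function of the maximum. The worst case is the $d$-fold Hardy–Littlewood transform of the null. This also gives the best constants in weak-type maximal inequalities for multiparameter martingales.

## 1 The problem of several sample sizes

An experimenter runs a trial with a treatment arm and a control arm, intending to compute a statistic $X$ from all the data. After $t_1$ treated patients and $t_2$ controls, the natural interim statistic $M_{t_1,t_2}$ is the conditional mean of $X$ under the null. Suppose the experimenter inspects these values and reports the largest, cutting off each arm where it looks best. How large can the reported value be?

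With one sample this is well understood. The main theorem of Balsubramani (2020, Theorem 4) concerns a nonnegative supermartingale $M$ with $M_0=1$ and running maximum $S$. For nondecreasing $g$, it gives the Azéma–Yor estimate

$$
\mathbb E[g(S_\infty)\mid\mathcal F_t]\le\int_0^1 g\Big(S_t\vee\frac{M_t}{u}\Big)du
=g(S_t)+M_t\int_{S_t}^\infty\frac{g(x)-g(S_t)}{x^2}\,dx. \tag{1}
$$

If the null law of $X$ is known, the maximum is dominated by its Hardy–Littlewood transform (Theorems 9–10 there; Blackwell and Dubins, 1963).

With two samples, (1) is false (Cairoli, 1970). The standard substitutes apply Doob's inequality once per sample, and are used in two-sample sequential inference (Manole and Ramdas, 2023). To our knowledge, neither the worst-case law of the maximum nor the best weak-type constants have been determined.

We determine both. Section 3 finds exactly how far (1) extends under its original hypotheses. Section 4 contains the main result, Theorem 3: an estimate for $d$ samples that implies (1) when $d=1$ and is optimal for every $d$. Section 5 discusses earlier work, and the appendix contains the proofs.

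## 2 Setup: martingales on a grid of looks

Let $\xi^i=(\xi^i_1,\xi^i_2,\dots)$, for $i\in[d]=\{1,\dots,d\}$, be mutually independent samples. A *look* is a vector $t\in\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$. Looks are ordered coordinatewise. Put $\mathcal F_t=\sigma(\xi^i_k:k\le t_i,\ i\in[d])$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, allowing infinite coordinates in this notation. Independence gives

$$
\mathbb E_s\mathbb E_t=\mathbb E_{s\wedge t}. \tag{2}
$$

Our upper bounds use only (2). For lower bounds, *i.i.d. data* means that each sample is i.i.d. with a nondegenerate real law. Coin flips and Gaussians both qualify. The data are *continuous* if these laws also have no atoms.

For an adapted process $M$ and a set $D$ of looks, write

$$
S_t=\max_{s\le t}M_s,\qquad S_{\ge t}=\sup_{s\ge t}M_s,\qquad S_D=\sup_{s\in D}M_s,\qquad S_\infty=S_{\mathbb N^d}.
$$

Throughout, $U$ is an auxiliary uniform variable on $(0,1)$, and $g$ is nonnegative and nondecreasing, with $g(\infty)=\sup g$. We write $Z\preceq Z'$ if $\Pr(Z>x)\le\Pr(Z'>x)$ for all $x$. Equivalently, $\mathbb Eg(Z)\le\mathbb Eg(Z')$ for all $g$.

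## 3 Warm-up: when does the one-sample estimate survive?

The *width* of $D$ is the supremum of the sizes of its antichains, that is, its subsets of pairwise incomparable looks. It is exactly the factor lost in (1).

**Theorem 1 (The cost of incomparable looks).** Let $M$ be a nonnegative supermartingale on $\mathbb N^d$ with $M_0=1$. Let $D$ be a nonempty set of looks $s\ge t$, $s\ne t$, of width $w$.

(a) If $w<\infty$, then
$$
\mathbb E_t\,g(S_t\vee S_D)\le g(S_t)+w\,M_t\int_{S_t}^\infty\frac{g(x)-g(S_t)}{x^2}\,dx .
$$

(b) Take $t=0$ and continuous data. For every such $D$, no factor smaller than $w$ is valid for all $M$ and $g$. If $w=\infty$, no finite factor is valid.

The full grid has infinite width when $d\ge2$. A useful estimate there needs more information about the future than its conditional mean $M_t$.

## 4 Estimating extrema over the whole grid

We use the null distribution of the final statistic, which is what a fixed-sample test already requires.

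**Assumption.** A *statistic* is a measurable function $X$ of the data with $\mathbb E[|X|\log^{d-1}(e+|X|)]<\infty$. All null laws $\mu$ below satisfy this moment condition.

**Definition 2.** The tail quantile of $\mu$ is $q(u)=\inf\{x:\mu((x,\infty))\le u\}$, so that $q(U)\sim\mu$. Let $Hq(u)=u^{-1}\int_0^uq$. The $d$-fold iterate of $H$ is

$$
H^dq(u)=\mathbb E\,q(ue^{-\Gamma_d})=\int_0^1q(uv)\,k(v)\,dv,\qquad k(v)=\frac{\log^{d-1}(1/v)}{(d-1)!}, \tag{3}
$$

where $\Gamma_d$ is a sum of $d$ independent standard exponentials. The law of $H^dq(U)$ is the *$d$-fold Hardy–Littlewood transform* of $\mu$.

Formula (3) follows by iterating $Hq(u)=\mathbb E\,q(uU)$.

### 4.1 The optimal estimate

The quantity $S_t\vee S_{\ge t}$ is the best value available from the past of $t$ or from further sampling. It equals $S_\infty$ when $d=1$, and also when $t=0$.

**Theorem 3 (Azéma–Yor estimate for $d$ samples).**

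(a) Let $X$ be a statistic and $M$ an adapted process with $M_s\le\mathbb E_sX$ for all $s\ge t$. Let $q_t$ be the tail quantile of the conditional law of $X$ given $\mathcal F_t$. Then, for every $g$,
$$
\mathbb E_t\,g(S_t\vee S_{\ge t})\le Y_t:=\int_0^1g\big(S_t\vee H^dq_t(u)\big)\,du. \tag{4}
$$

(b) The estimate is optimal in every state, for all $g$ simultaneously. Fix any i.i.d. data, a look $t$, a law $\mu$ with mean $m$, and $c\ge m$, with $c=m$ if $t=0$. There are statistics $X_n$ and an event $B\in\mathcal F_t$ of positive probability on which the martingales $M_s=\mathbb E_sX_n$ satisfy:

- $S_t=c$, and the conditional law of $X_n$ is $\mu$;
- for every $g$, the left side of (4) tends to $Y_t$ as $n\to\infty$.

If $\mu$ is supported on $[0,\infty)$, these martingales are nonnegative.

In particular, for any i.i.d. data,

$$
\sup_{X\sim\mu}\ \mathbb E\,g\Big(\sup_{s\in\mathbb N^d}\mathbb E_sX\Big)=\int_0^1g\big(H^dq(u)\big)\,du. \tag{5}
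$$

To recover (1), take $d=1$, stop the supermartingale $M$ at a time $n>t$, and set
$$
X=M_n+\sum_{j=t}^{n-1}(M_j-\mathbb E_jM_{j+1})\ge0.
$$
Then $M_{s\wedge n}\le\mathbb E_sX$ for $s\ge t$. Also $\mathbb E_tX=M_t$, so $Hq_t(u)\le M_t/u$. Apply (4) to $g=\mathbf 1_{(x,\infty)}$ and let $n\to\infty$. This gives $S_\infty\preceq S_t\vee(M_t/U)$ conditionally on $\mathcal F_t$, which is (1).

The substance of the theorem is part (b) for $d\ge2$. Multiplying extremal one-sample martingales does not prove it. For example, take $d=2$ and $\mu=\mathrm{Bernoulli}(a)$ with $a$ small. If $X$ is a product of one indicator from each sample, then
$$
\Pr(S_\infty\ge\tfrac12)\le2(1+\log2)\,a\approx3.39a.
$$
By (5), the true worst case is $ra$, where $r\approx5.36$ solves $1+\log r=r/2$.

### 4.2 Consequences: best constants

Equation (5) reduces maximal inequalities on the grid to one-dimensional problems about the kernel $k$.

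**Corollary 4.** Suppose $M_s\le\mathbb E_sX$ for all $s$. The constants in (a) and (b) are optimal, and the limit in (c) holds, for any i.i.d. data.

(a) If $X\ge0$, $p>1$, $p'=p/(p-1)$ and $x>0$, then
$$
\Pr(S_\infty\ge x)\le C_{p,d}\,\frac{\mathbb EX^p}{x^p},\qquad C_{p,d}=\frac{\Gamma\big(1+(d-1)p'\big)^{p-1}}{((d-1)!)^p}.
$$

(b) With $\psi$ the digamma function,
$$
\Pr(S_\infty\ge x)\le C_d\,e^{-x}\,\mathbb Ee^X,\qquad C_d=\frac{e^{(d-1)\psi(d)}}{(d-1)!}.
$$

(c) Let $d\ge2$ and $\kappa>0$. If $X\ge0$, $\mathbb EX=1$ and $\mathbb E[X\log_+^{d-1}X]\le\kappa$, then for every $\theta\in(0,1)$,
$$
S_\infty\preceq\frac1{(1-\theta)^d}+\frac{\kappa}{\theta^{d-1}(d-1)!\,U}.
$$
Taking the supremum over these $X$ and $M$,
$$
\lim_{x\to\infty}x\,\sup\Pr(S_\infty\ge x)=\frac{\kappa}{(d-1)!}.
$$

Iterating Doob's inequality gives the constant $(p')^{p(d-1)}$ in (a), and $e^{d-1}$ in (b). Some comparisons:

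| Inequality | Iterated Doob | Optimal |
|---|---|---|
| Second moment, two samples | $4$ | $2$ |
| Second moment, $d$ samples | $4^{d-1}$ | $\binom{2d-2}{d-1}$ |
| Exponential moment, two samples | $e\approx2.718$ | $e^{1-\gamma}\approx1.526$ |

Here $\gamma$ is Euler's constant.

Because the upper bounds use only (2), reversing time on finite boxes extends them to reverse submartingales with commuting filtrations. The factor $(p')^p$ in Proposition 3 of Manole and Ramdas (2023) can therefore be replaced by $\Gamma(1+p')^{p-1}$.

For fair coins and $X\ge0$, $\sup_s\mathbb E_sX$ is the dyadic strong maximal function on $[0,1]^d$. Its weak-type $(p,p)$ norm is thus exactly $C_{p,d}^{1/p}$.

### 4.3 A universal worst case

The statistics behind Theorem 3(b) come from a single sequence of exact $p$-values. This sequence is also worst for peekers who control only some of the samples. For nonempty $A\subseteq[d]$, define

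$$
S^A(X)=\sup\{\mathbb E_sX:\ s_i\in\mathbb N\text{ for }i\in A,\ \ s_i=\infty\text{ for }i\notin A\}.
$$

**Theorem 5 (Extremal $p$-values).** For any i.i.d. data there are uniformly distributed statistics $W_n$ with the following property. For every $\mu$ and every nonempty $A\subseteq[d]$,
$$
S^A\big(q(W_n)\big)-H^{|A|}q(W_n)\longrightarrow0\quad\text{in probability}.
$$
Moreover, $\mathbb E\,g\big(S^A(q(W_n))\big)\to\int_0^1g(H^{|A|}q(u))\,du$ for every $g$.

The idea is to extract a nearly exponential waiting time from each sample, repeating until the sum of the $d$ waiting times exceeds $n$. The overshoot $J$ is then nearly a *single* exponential, so $W_n\approx e^{-J}$ is a legitimate $p$-value. The peeker stops each sample just before its wait ends. By memorylessness, the conditional expectation at that look anticipates $d$ further exponentials, exactly as in (3).

**Corollary 6 (The optimal correction for peeking).** Let $f_\mu(x)=\Pr(H^dq(U)\ge x)$. Then $f_\mu(\sup_s\mathbb E_sX)$ is a valid $p$-value for every $X\sim\mu$. For i.i.d. data, every nonincreasing $f:\mathbb R\to[0,1]$ with this property satisfies $f\ge f_\mu$.

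*Proof.* Validity follows from Theorem 3(a). If $f$ is valid, then $f(x)\ge\Pr(f(S_\infty)\le f(x))\ge\Pr(S_\infty\ge x)$. Now apply (5). ∎

For example, let $X=\log(1/P)$ with $P$ an exact $p$-value. Then $H^dq(u)=\log(1/u)+d$. Hence $e^{d}e^{-S_\infty}$ is a $p$-value, and the factor $e^d$ cannot be reduced.

### 4.4 Looks that mix past and future

At an interim look $t\neq0$, the peeker might also extend some samples while cutting others back. For nonempty $A\subseteq[d]$, set

$$
X^A=\max\{\mathbb E_sX:\ s_i=\infty\text{ for }i\in A,\ \ s_i<t_i\text{ for }i\notin A\}.
$$

Let $q^A_t$ be its conditional tail quantile given $\mathcal F_t$. Let $p_A(x)$ be the length of $\{u\in(0,1):H^{|A|}q_t^A(u)>x\}$. Put $p_A=0$ if the maximum is over an empty set.

**Theorem 7 (All looks).** Let $M_s=\mathbb E_sX$.

(a) On $\{S_t\le x\}$, we have $\Pr(S_\infty>x\mid\mathcal F_t)\le1\wedge\sum_Ap_A(x)$.

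(b) Take i.i.d. data and $t=(1,\dots,1)$. Prescribe any conditional laws for the $X^A$, and any value $c$ of $S_t$ at least as large as all their means. There are statistics realizing these on an event of positive probability, on which
$$
\Pr(S_\infty>x\mid\mathcal F_t)\longrightarrow1-\prod_A(1-p_A(x))\qquad\text{for all }x\ge c.
$$

In this setting, (a) is therefore within a factor $e/(e-1)$ of optimal. The ratio tends to one as $\sum_Ap_A(x)\to0$.

### 4.5 Restricting the peeker

With two samples, restricting the permitted looks improves a weak-type inequality only if the width becomes finite.

**Theorem 8 (Dichotomy).** Take $d=2$, continuous data, and $D\subseteq\mathbb N^2$ of infinite width. Let $x>0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(0)=0$. Suppose
$$
\Pr\Big(\sup_{s\in D}\mathbb E_sX>x\Big)\le\mathbb E\,\Phi(X)\quad\text{for all statistics }X\ge0.
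$$
Then the same inequality holds with $\mathbb N^2$ in place of $D$.

In particular, $C_{p,2}$ is already optimal on every set of infinite width. Sets of finite width are covered by Theorem 1.

## 5 Discussion

### 5.1 Sequential inference

Estimate (1) comes from the processes of Azéma and Yor (1979), and is closely related to the calibrators of Dawid et al. (2011). Balsubramani (2020) also asserts equality for martingales. That needs further conditions, as $M\equiv1$ shows. The slack in the underlying Ville inequality is computed by de la Peña et al. (2026) and Balsubramani (2026).

Tavyrikov, Goeman and de Heide (2026) study the maxima of several e-processes in one filtration. All these works have a single time axis. For several axes, the closest statistical work is Manole and Ramdas (2023), which builds on Cairoli (1970) and Christofides and Serfling (1990).

### 5.2 Sources of the techniques

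For $d=1$, the bound (4) and its sharpness are classical (Blackwell and Dubins, 1963; Dubins and Gilat, 1978). Theorem 3(a) combines that bound with the coordinatewise iteration of Jessen, Marcinkiewicz and Zygmund (1935) and Cairoli (1970), and we claim no new idea in that step. Related rearrangement estimates are known up to constants; see Bagby (1983) and the recent preprint arXiv:2612.33986.

Our contribution is that the iteration loses nothing in distribution, for any prescribed law. The events "the sum of the waiting times exceeds $n$", repeated until one occurs, are a sequential form of Bohr's hyperbolic staircase construction (see Saks, 1935). To it we add the encoding of an arbitrary law in the overshoot, which produces equality at all levels at once.

The division into finite and infinite width goes back to Stokolos (1988), for differentiation bases of rectangles. Rey (2026) also transfers weak-type inequalities from antichains to the dyadic strong maximal function. Theorems 1 and 8 are versions for a prescribed set of looks, with exact constants. The sums modulo one in the proof of Theorem 1 are the standard additive secret-sharing device.

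### 5.3 Open questions

Our extremal statistics use very long samples, and we have not determined the optimal bound at a fixed horizon. They are also asymmetric in the observations, so symmetric statistics may obey better bounds. Closing the gap between the two parts of Theorem 7 is a further problem.

## References

- J. Azéma and M. Yor (1979). Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*.
- R. Bagby (1983). A note on the strong maximal function. *Proc. Amer. Math. Soc.* 88.
- A. Balsubramani (2020). $p$-value peeking and estimating extrema. arXiv preprint.
- A. Balsubramani (2026). Information on trajectories: martingales and random times. arXiv:2608.20337.
- D. Blackwell and L. Dubins (1963). A converse to the dominated convergence theorem. *Illinois J. Math.* 7.
- R. Cairoli (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*.
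- T. Christofides and R. Serfling (1990). Maximal inequalities for multidimensionally indexed submartingale arrays. *Ann. Probab.* 18.
- A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin and V. Vovk (2011). Insuring against loss of evidence in game-theoretic probability. *Statist. Probab. Lett.* 81.
- V. H. de la Peña, M. Klass, V. K. de la Peña, A. Ly, L. Neishloss and F. Lin (2026). The exact Ville identity with applications to e-values. arXiv:2607.04620.
- R. Dilworth (1950). A decomposition theorem for partially ordered sets. *Ann. of Math.* 51.
- L. Dubins and D. Gilat (1978). On the distribution of maxima of martingales. *Proc. Amer. Math. Soc.* 68.
- *Fefferman–Stein distribution inequalities on products of spaces of homogeneous type* (2026). arXiv:2612.33986.
- B. Jessen, J. Marcinkiewicz and A. Zygmund (1935). Note on the differentiability of multiple integrals. *Fund. Math.* 25.
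- T. Manole and A. Ramdas (2023). Martingale methods for sequential estimation of convex functionals and divergences. arXiv:2103.09267.
- G. Rey (2026). An antichain approach to a conjecture of Zygmund. arXiv:2607.25957.
- S. Saks (1935). On the strong derivatives of functions of intervals. *Fund. Math.* 25.
- A. Stokolos (1988). On the differentiation of integrals of functions from $L\varphi(L)$. *Studia Math.* 88.
- Y. Tavyrikov, J. Goeman and R. de Heide (2026). E-processes in a common filtration: a dependence structure for merging p-values. arXiv:2612.26661.

## Appendix A: Proofs

### A.1 Preliminaries

We use two classical results.

- **Dilworth's theorem (1950).** A partially ordered set of finite width $w$ is a union of $w$ chains.
- **Ville's inequality.** A nonnegative supermartingale $(N_j)_{j\ge0}$ satisfies $\sup_jN_j\preceq N_0/U$, conditionally on its initial $\sigma$-field.

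We first check that the transforms are finite. Let $z\ge0$ and $v,\theta\in(0,1)$. Either $z\le v^{-\theta}$ or $\log(1/v)<\theta^{-1}\log z$. Hence, for $d\ge2$,
$$
z\,k(v)\le v^{-\theta}k(v)+\frac{z\log_+^{d-1}z}{\theta^{d-1}(d-1)!}.
$$
Put $z=q(uv)^+$ and integrate over $v$. For $X\sim\mu$, this gives

$$
H^dq(u)\le\frac1{(1-\theta)^d}+\frac{\mathbb E[X^+\log_+^{d-1}X^+]}{\theta^{d-1}(d-1)!\,u}. \tag{6}
$$

Also $\mathbb EX\le Hq\le\dots\le H^dq$. So for $1\le j\le d$, the function $H^{j-1}q$ is integrable, and $H^jq$ is finite, continuous and nonincreasing on $(0,1]$. For $d=1$ this is immediate.

**Lemma 9 (Blackwell–Dubins, conditional form).** Let $\mathcal G\subseteq\mathcal G_0\subseteq\mathcal G_1\subseteq\cdots$, and let $Z$ be integrable. Suppose $Z\preceq h(U)$ given $\mathcal G$, where $h$ is a $\mathcal G$-measurable, nonincreasing, integrable function on $(0,1)$. Then $\sup_j\mathbb E[Z\mid\mathcal G_j]\preceq Hh(U)$ given $\mathcal G$.

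*Proof.* Fix a rational $x$. Let $\tau$ be the first $j$ with $\mathbb E[Z\mid\mathcal G_j]>x$. Put $B=\{\tau<\infty\}$ and $u=\Pr(B\mid\mathcal G)$. On $\{u>0\}$,
$$
xu<\mathbb E[Z\mathbf 1_B\mid\mathcal G]\le\int_0^uh .
$$
The first inequality follows by summing over the events $\{\tau=j\}$. The second holds because an event of probability $u$ collects at most the top $u$-fraction of a distribution. Thus $Hh>x$ on $(0,u]$, which proves the claim. ∎

Let $\mathbb E^i_j$ denote conditional expectation given the first $j$ observations of sample $i$ and all the other samples. By (2), $\mathbb E_s=\prod_i\mathbb E^i_{s_i}$.

**Lemma 10.** Let $Z$ be a statistic with conditional tail quantile $q_t$ given $\mathcal F_t$. For nonempty $A\subseteq[d]$, conditionally on $\mathcal F_t$,
$$
\sup_{s_i\ge t_i\ (i\in A)}\ \Big(\prod_{i\in A}\mathbb E^i_{s_i}\Big)Z\ \preceq\ H^{|A|}q_t(U).
$$

*Proof.* Relabel so that $A=\{1,\dots,a\}$. Put $Z_0=Z$ and $Z_i=\sup_{j\ge t_i}\mathbb E^i_jZ_{i-1}$. By monotonicity of conditional expectation, the supremum in question is at most $Z_a$.

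First apply Lemma 9 inductively with $\mathcal G$ trivial. With $q$ the unconditional tail quantile of $Z$, this gives $Z_i\preceq H^iq(U)$. Since also $Z_i\ge\mathbb E^i_{t_i}Z_{i-1}$, each $Z_i$ with $i<a$ is integrable, as the induction requires.

All the conditioning $\sigma$-fields contain $\mathcal F_t$. We may therefore repeat the induction with $\mathcal G=\mathcal F_t$. ∎

### A.2 Deferred proofs

**Proof of Theorem 1.** (a) Split $D$ into chains $D_1,\dots,D_w$. Each is a finite or infinite increasing sequence, to which we prepend $t$. Ville's inequality gives $S_{D_j}\preceq M_t/U$ given $\mathcal F_t$. Pathwise,
$$
g(S_t\vee S_D)-g(S_t)\le\sum_{j=1}^w\big[g(S_t\vee S_{D_j})-g(S_t)\big].
$$
Each summand has conditional mean at most $\int_0^1[g(S_t\vee(M_t/u))-g(S_t)]\,du$. The substitution $x=M_t/u$ gives (a).

(b) Take an antichain $t^1,\dots,t^m$ in $D$. Split each observation $\xi^i_k$ measurably into $m$ independent uniforms $\xi^{i,1}_k,\dots,\xi^{i,m}_k$. For $x>1$, define
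$$
Z_j=\sum_{i:\,t^j_i>0}\xi^{i,j}_{t^j_i}\pmod 1,\qquad X=\prod_{j=1}^m x\,\mathbf 1\{Z_j<1/x\},\qquad M_s=\mathbb E_sX.
$$
The $Z_j$ are independent uniforms, so $M_0=1$.

At the look $t^j$, the variable $Z_j$ is known. Every other $Z_l$ has its own unobserved summand, because $t^l\not\le t^j$. These other variables are therefore still independent uniforms, and $M_{t^j}=x\mathbf 1\{Z_j<1/x\}$. It follows that
$$
x\Pr(S_D\ge x)\ge x\big(1-(1-1/x)^m\big)\longrightarrow m\qquad(x\to\infty).
$$
For $g=\mathbf 1_{[x,\infty)}$, a factor $C$ in (a) would give $x\Pr(S_D\ge x)\le C$. Hence $C\ge m$. ∎

**Proof of Theorem 3.** (a) Lemma 10 with $A=[d]$ gives $S_{\ge t}\preceq H^dq_t(U)$ given $\mathcal F_t$. Apply the nondecreasing function $g(S_t\vee\cdot)$.

(b) We use Theorem 5, whose proof below does not depend on this part. For $t=0$, take $X_n=q(W_n)$.

For $t\ne0$, let $B\in\mathcal F_t$ depend on a single observation and have probability $\eta\in(0,1)$. Let $Z_n=q(W_n)$ be computed from the observations after $t$. Set
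$$
X_n=Z_n\mathbf 1_B+\frac{c-\eta m}{1-\eta}\,\mathbf 1_{B^c}.
$$
On $B$, the conditional law of $X_n$ is $\mu$. There, $\mathbb E_sX_n\in\{c,m\}$ for $s\le t$, with value $c$ at $s=0$, so $S_t=c$.

For $s\ge t$ we have $\mathbb E_sX_n=\mathbb E_sZ_n$ on $B$, and the process $\mathbb E_sZ_n$ is independent of $\mathcal F_t$. Theorem 5 applied to $g(c\vee\cdot)$ gives the convergence. The constant used on $B^c$ is at least $c\ge m$, which gives the nonnegativity claim. ∎

**Proof of Corollary 4.** Each upper bound follows from $S_\infty\preceq H^dq(U)$. For the lower bounds in (a) and (b), note that $H^dq(U)\ge H^dq(1)$. By (5), $\Pr(S_\infty\ge H^dq(1))$ can be made arbitrarily close to one.

(a) Put $I=\int_0^1k^{p'}=\Gamma(1+(d-1)p')/((d-1)!)^{p'}$. Hölder's inequality in (3) gives
$$
H^dq(u)\le I^{1/p'}(\mathbb EX^p/u)^{1/p}.
$$
This proves the inequality with constant $I^{p-1}=C_{p,d}$. For $q=k^{p'-1}$ we have $H^dq(1)=\mathbb EX^p=I$, so the constant is optimal.

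(b) The Gibbs variational inequality for the density $k$ gives
$$
H^dq(u)\le\log\int_0^1e^{q(uv)}dv+\int_0^1k\log k\le\log\frac{\mathbb Ee^X}{u}+\log C_d .
$$
Here we used $\mathbb E\log\Gamma_d=\psi(d)$. For $q=\log k$ we have $\mathbb Ee^X=1$ and $H^dq(1)=\log C_d$, so the constant is optimal.

(c) The domination follows from (6). Letting $x\to\infty$ and then $\theta\to1$ gives the upper bound on the limit.

For the lower bound, take $b$ large. Let $X=b$ with probability $a=\kappa/(b\log^{d-1}b)$, and let $X=(1-ab)/(1-a)\in[0,1]$ otherwise. This law satisfies the constraints. For fixed $u$, as $b\to\infty$,
$$
H^dq(u)\ge\frac{ab}{u}\,k(a/u)\longrightarrow\frac{\kappa}{(d-1)!\,u}.
$$
By (5), $\sup\Pr(S_\infty\ge x)\ge\min\{1,\kappa/((d-1)!\,x)\}$. ∎

**Proof of Theorem 5.**

*Step 1: construction.* Fix $n$. Divide sample $i$ into consecutive blocks of length $b_i$. Call a block *marked* if all its observations lie in a fixed set whose probability is strictly between $0$ and $1$. For large enough $b_i$, the probability of a mark is $1-e^{-\delta_i}$ with $0<\delta_i\le1/n$.

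A *run* consists of zero or more unmarked blocks followed by one marked block. Let $N^i_r$ be the number of unmarked blocks in run $r$ of sample $i$. These variables are independent, and $\Pr(N^i_r\ge j)=e^{-j\delta_i}$. Define
$$
T_r=\sum_{i=1}^d\delta_iN^i_r,\qquad\rho=\min\{r:T_r\ge n\},\qquad J=T_\rho-n,\qquad F_n(y)=\Pr(J\ge y).
$$
The index $\rho$ is almost surely finite.

The variable $\delta_iN^i_r$ has the law of a standard exponential rounded down to a multiple of $\delta_i$. Writing $Q(y)=\Pr(\Gamma_d\ge y)=e^{-y}\sum_{j<d}y^j/j!$, we get
$$
Q(y+d/n)\le\Pr(T_1\ge y)\le Q(y).
$$
Consequently, for $y\ge0$,

$$
F_n(y)=\frac{\Pr(T_1\ge n+y)}{\Pr(T_1\ge n)}\longrightarrow e^{-y}. \tag{7}
$$

By monotonicity, the convergence is locally uniform.

The $d$-tuples of runs form an i.i.d. sequence, and $\rho$ is a stopping time for it. The observations of sample 1 after run $\rho$ are therefore i.i.d. and independent of $J$. Extract a uniform variable $V$ from them, using von Neumann's procedure to obtain fair bits. On $\{J=y\}$, set
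$$
W_n=\Pr(J>y)+V\Pr(J=y).
$$
This randomized probability transform is exactly uniform. It satisfies

$$
W_n\le F_n(J),\qquad\text{and}\qquad W_n\ge F_n(y)\ \text{ on }\{J<y\}. \tag{8}
$$

The construction does not depend on $\mu$, $A$ or $g$.

*Step 2: a favorable look.* Fix $\mu$ and $A$. Write $X_n=q(W_n)$, $R_n=S^A(X_n)$ and $h=H^{|A|}q$. Fix $y>0$, and take $n$ large enough that $F_n(y)\le e^{-y/2}$. Let $G_n$ have the law of $\sum_{i\in A}\delta_iN^i_1$, and put
$$
\phi_n(y)=\mathbb E\,q\big(F_n(y+G_n)\big).
$$
The integrand is bounded below by $q(e^{-y/2})$. We claim that

$$
R_n\ge\phi_n(y)\quad\text{almost surely on }\{J\ge y\}. \tag{9}
$$

Take a deterministic $s$ with $s_i\in b_i\mathbb N$ for $i\in A$ and $s_i=\infty$ otherwise. For $r\ge1$, let $B_{s,r}\in\mathcal F_s$ be the event on which:

- exactly $r-1$ marked blocks have been seen in each sample $i\in A$;
- $T_1,\dots,T_{r-1}<n$;
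- $\sum_{i=1}^d\delta_i\ell_i\ge n+y$, where $\ell_i$ counts the unmarked blocks of run $r$ already seen in sample $i$.

Let $G$ be the sum over $i\in A$ of $\delta_i$ times the number of unmarked blocks between $s_i$ and the next mark. It is independent of $\mathcal F_s$ and has the law of $G_n$.

On $B_{s,r}$ we have $\rho=r$ and $J\ge y+G$. Since $q$ and $F_n$ are nonincreasing, (8) gives $X_n\ge q(F_n(y+G))$ there. Hence $\mathbb E_sX_n\ge\phi_n(y)$ almost surely on $B_{s,r}$.

These countably many events cover $\{J\ge y\}$. Indeed, take $r=\rho$ and stop each sample in $A$ immediately before the mark that ends run $\rho$. This proves (9).

*Step 3: convergence in probability.* By rounding exponentials, couple the $G_n$ so that $G_n\to\Gamma_{|A|}$ almost surely. The function $q$ has only countably many discontinuities. So (7) and Fatou's lemma give
$$
\liminf_n\phi_n(y)\ge\mathbb E\,q\big(e^{-y-\Gamma_{|A|}}\big)=h(e^{-y}).
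$$
Put $u=e^{-y}$. By (8), $\Pr(W_n\le u,\ J<y)\le|u-F_n(y)|\to0$. Together with (9), this shows that for all $u\in(0,1)$ and $\varepsilon>0$,
$$
\Pr\big(W_n\le u,\ R_n<h(u)-\varepsilon\big)\to0.
$$

Apply this on a finite grid of values of $u$, using uniform continuity of $h$ on compact subintervals of $(0,1)$. Since $W_n$ is uniform, we obtain $\Pr(R_n<h(W_n)-2\varepsilon)\to0$.

Now let $\Delta_n=\arctan R_n-\arctan h(W_n)$. We have just shown that $\mathbb E\Delta_n^-\to0$. Lemma 10 gives $R_n\preceq h(U)$, so $\mathbb E\Delta_n\le0$. Therefore $\mathbb E|\Delta_n|\to0$. The finite variables $h(W_n)$ all have the same law, so $R_n-h(W_n)\to0$ in probability.

*Step 4: arbitrary $g$.* Lemma 10 gives $\mathbb Eg(R_n)\le\int_0^1g(h(u))\,du$. For the reverse bound, let $(0,u_0)$ be the largest initial interval on which $q$ is constant, possibly empty.

On this interval $h=q$. Martingale convergence along the diagonal gives $R_n\ge X_n$. Hence
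$$
\mathbb E[g(R_n);\,W_n<u_0]\ge\int_0^{u_0}g(h(u))\,du.
$$

On $(u_0,1)$, the function $h$ is strictly decreasing. Indeed, suppose $h(u)=h(u')$ with $u<u'$. Then (3) forces $q(uv)=q(u'v)$ for almost every $v$, and so for every $v\in(0,1)$ by right-continuity. Thus $q$ is constant on $(0,u')$, which means $u'\le u_0$.

It follows that $g$ is continuous at $h(u)$ for almost every $u>u_0$. By Step 3, $(W_n,R_n)$ converges in law to $(U,h(U))$. Apply the portmanteau theorem to the lower semicontinuous function $(u,z)\mapsto\mathbf 1\{u>u_0\}\,g(z-)$. This gives
$$
\liminf_n\mathbb E[g(R_n);\,W_n>u_0]\ge\int_{u_0}^1g(h(u))\,du .
$$
Adding the two bounds completes the proof. ∎

**Proof of Theorem 7.** (a) For a look $s$, let $A=\{i:s_i\ge t_i\}$. If $A$ is empty, then $M_s\le S_t$. Otherwise, let $s'$ be $s$ with its coordinates in $A$ replaced by $\infty$. Since $(s\vee t)\wedge s'=s$, (2) gives
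$$
M_s=\mathbb E_{s\vee t}\mathbb E_{s'}X\le\mathbb E_{s\vee t}X^A=\Big(\prod_{i\in A}\mathbb E^i_{s_i}\Big)X^A .
$$
The last equality holds because $X^A$ uses no observation beyond $t_i$ in any sample $i\notin A$. By Jensen's inequality, $X^A$ satisfies the standing moment assumption. Apply Lemma 10 for each $A$ and take a union bound.

(b) Use Theorem 5 to build extremal statistics $Z_A$ with the prescribed laws, each from the samples in $A$. Give different sets $A$ disjoint infinite subsequences of observations, and leave the first observation of every sample unused. Put $Z_\emptyset=c$.

Let $e_i$ be a bounded mean-zero function of $\xi^i_1$ that equals $1$ with positive probability. Define
$$
X=\sum_{A\subseteq[d]}Z_A\prod_{i\in A}e_i\prod_{i\notin A}(1-e_i).
$$
On $\{e_1=\dots=e_d=1\}$, independence gives $\mathbb E_sX=\mathbb E_sZ_{A(s)}$, where $A(s)=\{i:s_i\ge1\}$. On that event, therefore,
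$$
X^A=Z_A,\qquad S_t=c,\qquad S_\infty=c\vee\max_{A\ne\emptyset}\sup_s\mathbb E_sZ_A .
$$
The suprema on the right are independent of each other and of $\mathcal F_t$. By Theorem 5, their tail probabilities at $x$ tend to $p_A(x)$. ∎

**Proof of Theorem 8.** Let $X\ge0$ have tail quantile $q$. By Theorem 3(a), it suffices to show that $u\le\mathbb E\Phi(X)$ for every $u\in(0,1)$ with $H^2q(u)>x$.

Put $m=n^2$. Choose an antichain $t^0,\dots,t^m$ in $D$, with first coordinates increasing and second coordinates decreasing. Use single observations as blocks, at the following positions:

- in sample 1, at $t^1_1,\dots,t^m_1$ and all later positions;
- in sample 2, at $t^{m-1}_2,\dots,t^0_2$ and all later positions.

The look $t^j$ then reveals exactly $j$ blocks of sample 1 and $m-j$ blocks of sample 2.

Mark each block with probability $1-e^{-1/n}$, and define $T_1$ and $F_n$ as in the proof of Theorem 5. Let $G_n$ have the law of $T_1$. Set
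$$
X'=q\big(uF_n(T_1-n)\big)\,\mathbf 1\{T_1\ge n\},\qquad\pi=\Pr(T_1\ge n)>0.
$$
Given $T_1\ge n$, the variable $F_n(T_1-n)$ stochastically dominates $U$. Thus $X'$ is a statistic, and
$$
\mathbb E\Phi(X')\le\pi\int_0^1\Phi(q(uv))\,dv\le\frac\pi u\,\mathbb E\Phi(X).
$$

On $\{T_1\ge n\}=\{N^1_1+N^2_1\ge m\}$, some look $t^j$ reveals only unmarked blocks. Whenever a look $t^j$ does so, memorylessness gives
$$
\mathbb E_{t^j}X'=\mathbb E\,q(uF_n(G_n)).
$$
By (7) and Fatou's lemma, the limit inferior of this number is at least $H^2q(u)>x$. For large $n$, the hypothesis therefore yields
$$
\pi\le\Pr\Big(\sup_{s\in D}\mathbb E_sX'>x\Big)\le\mathbb E\Phi(X')\le\frac\pi u\,\mathbb E\Phi(X).
$$
Hence $u\le\mathbb E\Phi(X)$. ∎
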